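# Optimal worst-case rates for stationary limited-memory optimizers with continuous, rotation- and scale-invariant updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a minimizer whose Hessian has condition number $\chi$, the tuned momentum, Adam, and MUON optimizers become linear and converge with Polyak's rate $(\sqrt\chi-1)/(\sqrt\chi+1)$. We ask whether an optimizer that keeps adapting can be faster. We consider optimizers that compute in exact arithmetic, store $k$ vectors and finitely many scalars from a compact convex set, and apply in every step the same continuous rule, which commutes with rotations and rescaling.

In every dimension $D\ge 2k+2$, each such optimizer has a run on a quadratic with condition number at most $\chi$ along which the gradient and the stored vectors are rotated and rescaled by a constant factor that is at least Polyak's rate. For $D\le k/2$, every positive rate can be achieved. If all eigenvalues of the Hessian have multiplicity greater than $k$, then the optimal rate in this class equals that of linear methods with constant coefficients. For the two eigenvalues $1$ and $\chi$ it is $(\chi^{1/(k+1)}-1)/(\chi^{1/(k+1)}+1)$. We deduce lower bounds for adaptive variants of MUON, for L-BFGS, and for Anderson acceleration. All lower bounds refer to the worst initial state, memory included.

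## 1 Introduction

The optimizers used in large-scale training combine the current gradient with a few stored vectors. Polyak [21] showed that one such vector, the momentum, improves the local rate of gradient descent (GD) from $(\chi-1)/(\chi+1)$ to
$$\varrho_\chi=\frac{\sqrt\chi-1}{\sqrt\chi+1}.$$
The same rate was obtained for Adam in [9] and for MUON by Beretti, Dereich, Do, and Jentzen [5]. In both cases a regularization constant switches the nonlinearity off close to the minimizer.

Is $\varrho_\chi$ also a barrier for methods that stay nonlinear at every scale, such as L-BFGS, Anderson acceleration, or MUON with learned hyperparameters? The bound [20, Theorem 2.1.13], which is quoted in [5] in support of the optimality of $\varrho_\chi$, requires infinite dimension. In a fixed dimension it says nothing about asymptotic rates.

We prove that the barrier persists for a large class of nonlinear optimizers, in a dimension that depends neither on $\chi$ nor on the number of steps. Subsection 1.1 describes the class and Subsection 1.2 states the result.

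### 1.1 Definition: Limited-memory optimizers and their rates

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. For $\chi>1$ let $\mathcal H_\chi^D$ be the set of symmetric $D\times D$ matrices with spectrum in $[1,\chi]$. Other intervals with the same ratio reduce to this one by rescaling the steps.

**Definition 1.1 (Optimizer with $k$ buffers).** Let $D,p\in\mathbb N$ and $k\in\mathbb N_0$. A *$p$-periodic optimizer with $k$ buffers* on $\mathbb R^D$ consists of a nonempty compact convex subset $\Sigma$ of a Euclidean space and continuous maps
$$(\Phi_n,\Psi_n)\colon\bigl(\mathbb R^{D\times(k+1)}\setminus\{0\}\bigr)\times\Sigma\to\mathbb R^{D\times(k+1)}\times\Sigma,\qquad n\in\mathbb N_0,$$
which are $p$-periodic in $n$ and satisfy, for all $t>0$ and all orthogonal $Q\in\mathbb R^{D\times D}$,
$$\Phi_n(tQW,\sigma)=tQ\,\Phi_n(W,\sigma),\qquad \Psi_n(tQW,\sigma)=\Psi_n(W,\sigma).\tag{1.1}$$
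We put $\Phi_n(0,\sigma)=0$ and $\Psi_n(0,\sigma)=\sigma$. A *run* on an objective $\mathcal L$ is a sequence $(\Theta_n,B_n,\sigma_n)\in\mathbb R^D\times\mathbb R^{D\times k}\times\Sigma$ such that, with $g_n=\nabla\mathcal L(\Theta_n)$ and $W_n=(g_n,B_n)$,
$$(u_n,B_{n+1})=\Phi_n(W_n,\sigma_n),\qquad\sigma_{n+1}=\Psi_n(W_n,\sigma_n),\qquad\Theta_{n+1}=\Theta_n-u_n.$$
The optimizer is *stationary* if $p=1$, and we then omit the index of the maps. It is *linear* if, in addition, $\Phi(W,\sigma)=WC$ for a constant matrix $C$.

The columns of $B_n$ are the buffers. The *register* $\sigma_n$ can hold any finite number of learning rates, momentum parameters, or curvature estimates. Condition (1.1) says that the optimizer prefers no basis and no distance to the minimizer. The update need not be differentiable or cheap to compute, and it may depend on $\chi$.

**Definition 1.2 (Rate and spirals).** Let $\mathcal O$ be a $p$-periodic optimizer, let $H\in\mathcal H^D_\chi$, and let $\mathcal L(\theta)=\frac12\langle\theta-\vartheta,H(\theta-\vartheta)\rangle$. We define
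$$\operatorname{rate}(\mathcal O,H)=\sup_{\text{runs}}\ \limsup_{n\to\infty}\|W_n\|^{1/n}.$$
A run is a *spiral with factor $\rho>0$* if $W_0\ne0$ and there is an orthogonal matrix $U$ commuting with $H$ such that $W_{n+p}=\rho^pUW_n$ and $\sigma_{n+p}=\sigma_n$ for all $n$.

A spiral with factor $\rho$ shows that $\operatorname{rate}(\mathcal O,H)\ge\rho$. For $p=1$ it satisfies
$$\|\Theta_n-\vartheta\|=\rho^n\|\Theta_0-\vartheta\|\qquad\text{and}\qquad\|B_n\|=\rho^n\|B_0\|\qquad\text{for all }n.$$
The case $\Theta_0=\vartheta$ is possible only if the buffers can keep the factor $\rho$ while all gradients and steps vanish. It cannot occur if the buffers hold past gradients and steps, or momentum averages with parameters below $\rho$.

### 1.2 Main result: Optimality of Polyak's rate under limited memory

For $n\in\mathbb N$ let
$$\Lambda_n=\Bigl\{\tfrac{\chi+1}2-\tfrac{\chi-1}2\cos\tfrac{j\pi}n\colon j=0,1,\dots,n\Bigr\}.$$

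**Theorem 1.3.** *Let $D\in\mathbb N$, $k\in\mathbb N_0$, and $\chi>1$. The following hold for optimizers with $k$ buffers on $\mathbb R^D$ in the sense of Definition 1.1.*

*(i) If $D\ge2k+2$, then every stationary optimizer has, for some $H\in\mathcal H_\chi^D$, a spiral with factor at least $\varrho_\chi$. If also $k\ge1$, then*
$$\min_{\mathcal O\text{ stationary}}\ \sup_{H\in\mathcal H^D_\chi}\operatorname{rate}(\mathcal O,H)=\varrho_\chi .$$

*(ii) If $D\le k/2$, then for every $\rho>0$ some stationary optimizer satisfies $\operatorname{rate}(\mathcal O,H)\le\rho$ for all $H\in\mathcal H_\chi^D$.*

*Now fix $H\in\mathcal H^D_\chi$ all of whose eigenvalues have multiplicity at least $k+1$.*

*(iii) It holds that*
$$\inf_{\mathcal O\text{ stationary}}\operatorname{rate}(\mathcal O,H)=\inf_{\mathcal O\text{ linear}}\operatorname{rate}(\mathcal O,H).$$

*(iv) If $H$ has spectrum $\{1,\chi\}$, then this infimum is attained and equals*
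$$\frac{\chi^{1/(k+1)}-1}{\chi^{1/(k+1)}+1}.$$
*For the same $H$, every stationary optimizer whose step is always a multiple of the current gradient has rate at least $(\chi-1)/(\chi+1)$.*

*(v) If $H$ has spectrum $\Lambda_n$, then every optimizer whose period divides $n$ has rate at least $(2k+2)^{-1/n}\varrho_\chi$.*

Item (i) follows from Lemma 3.2 and Theorem 3.7, item (ii) from Proposition 3.4, items (iii) and (iv) from Theorem 3.8, and item (v) from Corollary 3.6.

Items (i) and (ii) determine the memory needed to beat Polyak's rate up to a factor of about four: $(D-1)/2$ buffers are necessary and $2D$ suffice. Below this threshold, no optimizer of the class improves on momentum with a single buffer. For example, L-BFGS with ten stored pairs and exact line search can need $\frac12(\sqrt\chi-1)\log(1/\varepsilon)$ steps to reduce the error by the factor $\varepsilon$ in dimension $42$, for every $\chi$ and $\varepsilon$ (Corollary 4.3).

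In items (iii)–(v) the Hessian is fixed before the optimizer, which may therefore be tuned to the whole spectrum. The multiplicity condition holds, for instance, in linear regression with more than $k$ outputs.

The lower bounds have two limitations.

- **The initial memory is chosen adversarially**, whereas it is empty in [5]. A spiral extends to all negative times, so its initial memory is one that the optimizer itself writes on the same objective. We do not claim that it is reached from empty memory, or that it is typical. Some such freedom is needed. If a register rotates in a disc and starts on the boundary, then GD can cycle through the learning rates $1/\lambda$, $\lambda\in\Lambda_n$, and terminates on the Hessian in item (v).
- **Coordinatewise rules such as Adam are not covered**, since they violate (1.1). The weaker matrix symmetry of MUON is sufficient (Corollary 4.1).

### 1.3 Literature review

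Lower bounds for unrestricted first-order methods on quadratics are due to Nemirovski and Yudin [19]; see also [20] and, for randomized methods, [7, 10]. They need a dimension that grows with the number of steps, because the conjugate gradient method terminates. Lower bounds in terms of the number of stored bits are known for nonsmooth convex problems and feasibility problems [6, 18].

For linear recursions, bounds that hold at all times in a fixed dimension were proved by Arjevani, Shalev-Shwartz, and Shamir [3], by Arjevani and Shamir [4], and by Ugrinovskii, Petersen, and Shames [25]. In particular, the optimality of $\varrho_\chi$ among linear optimizers is known, and the higher roots of $\chi$ in item (iv) come from [3]. The recent preprint [26] considers a class of stationary methods with data-dependent parameters that contains a regularized heavy-ball method. The contribution of the present article is the reduction of the nonlinear class in Definition 1.1 to the linear one (Theorem 2.2), together with the dimension bound $2k+2$ (Proposition 2.3). We are not aware of an earlier bound of this generality for methods without a linearization at the minimizer.

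Slow runs are known for several individual adaptive methods. Classical examples concern steepest descent [1], its $s$-dimensional version [11], and the conjugate gradient method with a nonstandard initial direction [8, 22]. The last of these is the closest precedent for our use of the initial memory. Recent examples concern windowed Anderson acceleration [16] and subspace methods on smooth strongly convex functions [15]. Rotating cycles and spirals are used in [12, 13] to bound the speed of the heavy-ball method on nonquadratic functions.

We obtain spirals by pushing a map into the interior of a cone and applying Brouwer's theorem. This device is borrowed from the theory of positive operators [14]. The compression step in Proposition 2.3 resembles the rank-one decomposition in [23].

### 1.4 Structure of this article

Section 2 constructs spirals and reduces their dimension. Section 3 proves the upper and lower bounds that make up Theorem 1.3. Section 4 applies the results to MUON type optimizers, L-BFGS, and Anderson acceleration.

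## 2 Reduction of adaptive optimizers to linear optimizers

This section shows that an adaptive optimizer has a run on which it is no faster than the best fixed choice of its own coefficients.

From now on $m=k+1$. We number the columns of $W$ by $0,\dots,k$ and denote the corresponding unit vectors by $e_0,\dots,e_k$. We write $\operatorname{spr}$ for the spectral radius and $\preceq$ for the semidefinite order. We often use the following fact: real matrices $X,X'$ of the same size with $X^\top X=X'^\top X'$ satisfy $X'=QX$ for an orthogonal $Q$.

### 2.1 Coefficient matrices

For $W=(g,B)$ and $\Phi_n(W,\sigma)=(u,B')$ let
$$F_n^H(W,\sigma)=(g-Hu,\,B').$$
The runs for the Hessian $H$ satisfy $W_{n+1}=F^H_n(W_n,\sigma_n)$, and every $(W_0,\sigma_0)$ is an admissible initial state. By (1.1) and compactness there is $\mathfrak C<\infty$ with
$$\|F^H_n(W,\sigma)\|\le\mathfrak C\|W\|\qquad\text{for all }n,\ W,\ \sigma,\text{ and }H\in\mathcal H_\chi^D.\tag{2.1}$$
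If $U$ is orthogonal and commutes with $H$, then for all $t>0$
$$F_n^H(tUW,\sigma)=tU\,F_n^H(W,\sigma).\tag{2.2}$$
It therefore suffices to check the two identities that define a spiral at $n=0$.

**Lemma 2.1.** *Let an optimizer with $k$ buffers on $\mathbb R^D$ be given.*

*(i) For all $n$, $W$, and $\sigma$ there is $C\in\mathbb R^{m\times m}$ with $\Phi_n(W,\sigma)=WC$. If $W'^\top W'=W^\top W$, then $\Phi_n(W',\sigma)=W'C$ and $\Psi_n(W',\sigma)=\Psi_n(W,\sigma)$.*

*(ii) If $D'\ge D\ge m$, then the optimizer is the restriction to $\mathbb R^D\times\{0\}$ of an optimizer on $\mathbb R^{D'}$ with the same period and number of buffers.*

*Proof of Lemma 2.1.* Let $Q$ be the identity on the column space of $W$ and minus the identity on its orthogonal complement. Then (1.1) gives $Q\Phi_n(W,\sigma)=\Phi_n(W,\sigma)$, so $C$ exists. The second claim in (i) follows from (1.1), since $W'$ differs from $W$ by an orthogonal factor.

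For (ii), fix $E\in\mathbb R^{D\times m}$ with orthonormal columns. Write a nonzero $W\in\mathbb R^{D'\times m}$ as $VG^{1/2}$, where $G=W^\top W$ and $V$ has orthonormal columns. Put
$$\Phi'_n(W,\sigma)=VE^\top\Phi_n(EG^{1/2},\sigma),\qquad\Psi_n'(W,\sigma)=\Psi_n(EG^{1/2},\sigma).$$
If $\Phi_n(EG^{1/2},\sigma)=EG^{1/2}C$, then $\Phi_n'(W,\sigma)=WC$. Hence the definition does not depend on the choice of $V$, and by (i) it extends the given maps. It also satisfies (1.1). Along any convergent sequence of states, every subsequence has a further subsequence on which $V$ converges. This proves continuity. ∎

The matrix $C$ need not be unique, continuous, or bounded as a function of $W$. We use only its existence. For $\lambda\in\mathbb R$ let
$$M(C,\lambda)=\bigl(e_0-\lambda Ce_0,\ Ce_1,\ \dots,\ Ce_k\bigr)\in\mathbb R^{m\times m}.$$
If $\Phi_n(W,\sigma)=WC$ and $\Pi_\lambda$ is the orthogonal projection onto $\ker(H-\lambda I)$, then
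$$\Pi_\lambda F_n^H(W,\sigma)=\Pi_\lambda W\,M(C,\lambda).\tag{2.3}$$
In particular, the rate of the linear optimizer with matrix $C$ is the maximum of $\operatorname{spr}M(C,\lambda)$ over the eigenvalues $\lambda$ of $H$.

### 2.2 Existence of slow spirals

A fixed point of the normalized dynamics might lie in a few eigenspaces on which the optimizer is fast. The next proof rules this out by adding a small mass to every eigenspace in every step.

**Theorem 2.2.** *Let a $p$-periodic optimizer with $k$ buffers be given. Let $\mathcal C\subseteq\mathbb R^{m\times m}$ be such that every value $\Phi_n(W,\sigma)$ has the form $WC$ with $C\in\mathcal C$. Let $H\in\mathcal H_\chi^D$ have spectrum $\Lambda$ with all multiplicities at least $m$, and assume that*
$$\underline\varrho=\inf_{C_0,\dots,C_{p-1}\in\mathcal C}\ \max_{\lambda\in\Lambda}\ \operatorname{spr}\bigl(M(C_0,\lambda)\cdots M(C_{p-1},\lambda)\bigr)^{1/p}$$
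*is positive. Then the optimizer has a spiral for $H$ with factor at least $\underline\varrho$.*

*Proof of Theorem 2.2.* Let $\mathcal K$ be the cone of families $G=(G_\lambda)_{\lambda\in\Lambda}$ of real positive semidefinite $m\times m$ matrices, and let $\operatorname{tr}G=\sum_\lambda\operatorname{tr}G_\lambda$. By the multiplicity assumption there are linear isometries $E_\lambda\colon\mathbb R^m\to\ker(H-\lambda I)$. Define
$$\mathsf W(G)=\sum_{\lambda\in\Lambda} E_\lambda G_\lambda^{1/2},\qquad\mathsf G(W)=(W^\top\Pi_\lambda W)_{\lambda\in\Lambda}.$$
Then $\mathsf G(\mathsf W(G))=G$ and $\operatorname{tr}\mathsf G(W)=\|W\|^2$. Two states with the same value of $\mathsf G$ differ by an orthogonal map in each eigenspace, hence by an orthogonal matrix that commutes with $H$.

*Step 1: A perturbed fixed point.* For $\varepsilon\in[0,1]$ and $(G,\sigma)\in(\mathcal K\setminus\{0\})\times\Sigma$ let
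$$A_j^\varepsilon(G,\sigma)=\Bigl(\mathsf G\bigl(F^H_j(\mathsf W(G),\sigma)\bigr)+(\varepsilon I)_{\lambda\in\Lambda},\ \Psi_j(\mathsf W(G),\sigma)\Bigr).$$
For $\varepsilon>0$ this is a continuous self-map of $(\mathcal K\setminus\{0\})\times\Sigma$. Apply $A_0^\varepsilon,\dots,A^\varepsilon_{p-1}$ in turn and then divide the first component by its trace. The result is a continuous self-map of the compact convex set $\{G\in\mathcal K\colon\operatorname{tr}G=1\}\times\Sigma$.

Brouwer's theorem yields $r_\varepsilon>0$ and points $(G^j,\sigma^j)$, $0\le j\le p$, with
$$(G^{j+1},\sigma^{j+1})=A_j^\varepsilon(G^j,\sigma^j),\qquad\operatorname{tr}G^0=1,\qquad G^p=r_\varepsilon^{2p}G^0,\qquad\sigma^p=\sigma^0.\tag{2.4}$$

*Step 2: The fixed point is slow.* Choose $C_j\in\mathcal C$ with $\Phi_j(\mathsf W(G^j),\sigma^j)=\mathsf W(G^j)C_j$. By (2.3),
$$G_\lambda^{j+1}=M(C_j,\lambda)^\top G_\lambda^j\,M(C_j,\lambda)+\varepsilon I.$$
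With $N_\lambda=M(C_0,\lambda)\cdots M(C_{p-1},\lambda)$ we obtain, for every $\lambda\in\Lambda$,
$$r_\varepsilon^{2p}\,G_\lambda^0\succeq N_\lambda^\top G_\lambda^0N_\lambda+\varepsilon I.$$
In particular, $G^0_\lambda$ is positive definite. If $N_\lambda v=zv$ with $v\in\mathbb C^m\setminus\{0\}$, then $r_\varepsilon^{2p}\,v^*G_\lambda^0v\ge|z|^2\,v^*G^0_\lambda v$. Thus $\operatorname{spr}N_\lambda\le r_\varepsilon^p$ for all $\lambda\in\Lambda$, which gives $r_\varepsilon\ge\underline\varrho$.

*Step 3: Removing the perturbation.* By (2.1), all quantities in (2.4) are bounded uniformly in $\varepsilon$. Let $\varepsilon\to0$ along a sequence on which they converge. We keep the names $G^j,\sigma^j$ for the limits and put $\rho=\lim r_\varepsilon\ge\underline\varrho>0$.

The limits satisfy $\operatorname{tr}G^{j+1}\le\mathfrak C^2\operatorname{tr}G^j$ and $\operatorname{tr}G^p=\rho^{2p}$, so no $G^j$ vanishes. By continuity, (2.4) holds with $\varepsilon=0$ and with $\rho$ in place of $r_\varepsilon$.

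Consider the run that starts at $(\mathsf W(G^0),\sigma^0)$. Induction with (1.1) and (2.2) shows that $\mathsf G(W_j)=G^j$ and $\sigma_j=\sigma^j$ for $j\le p$. Hence $\sigma_p=\sigma_0$ and $\mathsf G(W_p)=\mathsf G(\rho^pW_0)$. It follows that $W_p=\rho^pUW_0$ for an orthogonal $U$ that commutes with $H$. ∎

### 2.3 Reduction of the dimension

The spirals above occupy up to $m|\Lambda|$ dimensions. For stationary optimizers, $2m$ dimensions always suffice.

**Proposition 2.3.** *Let $D'\ge D\ge2k+2$. Suppose that a stationary optimizer with $k$ buffers on $\mathbb R^{D'}$ has a spiral with factor $\rho$ for some $H\in\mathcal H_\chi^{D'}$. Then its restriction to $\mathbb R^D\times\{0\}$ has a spiral with factor $\rho$ for some $H'\in\mathcal H^D_\chi$.*

*Proof of Proposition 2.3.* Let $(W,\sigma)$ be the initial state of the spiral, let $U$ be as in Definition 1.2, and write $\Phi(W,\sigma)=WC$. Call a row vector $w\in\mathbb C^{1\times m}$ a *mode at $z$* if $|z|=\rho$ and $wM(C,\lambda)=zw$ for some $\lambda\in[1,\chi]$. Let $L(z)$ be the $m\times k$ matrix formed by the last $k$ columns of $zI-C$. The equation for a mode then reads
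$$wL(z)=0,\qquad(1-z)\,we_0=\lambda\,wCe_0.\tag{2.5}$$

*Step 1: Spirals and modes.* The commuting normal matrices $H$ and $U$ have a common orthonormal eigenbasis in $\mathbb C^{D'}$. By (2.3), the rows $w_i$ of $W$ in this basis are modes, and
$$W^\top W=\sum_i\operatorname{Re}(w_i^*w_i).\tag{2.6}$$

Conversely, take any finite family of modes that satisfies (2.6). For each mode form the two real rows $\operatorname{Re}w_i$ and $\operatorname{Im}w_i$, or the single row $w_i$ if $w_i$ and $z_i$ are real. Right multiplication of this block by $M(C,\lambda_i)$ equals left multiplication by $\rho$ times an orthogonal matrix.

Suppose that there are at most $D$ rows in total. Stack them and add zero rows to get $W'\in\mathbb R^{D\times m}$. Let $H'$ be diagonal, with entry $\lambda_i$ on the $i$-th block and $1$ elsewhere. Then $W'^\top W'=W^\top W$. By Lemma 2.1(i) and (2.3), the state $(W',\sigma)$ starts a spiral with factor $\rho$ for $H'$. So we only have to find a representation (2.6) with at most $2k+2$ real rows.

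By conjugating modes we may assume that $\operatorname{Im}z_i\ge0$. By splitting modes into real and imaginary parts we may assume that $w_i$ is real whenever $z_i$ is real. Put $\nu_z=k-\operatorname{rank}L(z)$, so that the left kernel of $L(z)$ has dimension $1+\nu_z$.

*Step 2: Modes at points with $\nu_z=0$.* The signed $k\times k$ minors of $L(z)$ form a row vector of real polynomials of degree at most $k$, and this vector annihilates $L(z)$ from the left. One of the minors is monic of degree $k$.

Every minor vanishes at $z_0$ to order at least $\nu_{z_0}$. Indeed, after a constant invertible column operation, $\nu_{z_0}$ columns of $L(z)$ are divisible by $z-z_0$. Thus $\nu=\sum_{z\in\mathbb C}\nu_z$ is at most $k$.

Divide the vector of minors by the real polynomial $\prod_{z_0}(z-z_0)^{\nu_{z_0}}$. This gives $v(z)=\sum_{a=0}^{k-\nu}z^av_a$ with real rows $v_a$. Whenever $\nu_z=0$, the vector $v(z)$ is nonzero and spans the left kernel of $L(z)$. For $z=\rho e^{\mathrm i\varphi}$ we have
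$$\operatorname{Re}\bigl(v(z)^*v(z)\bigr)=\sum_{a,b=0}^{k-\nu}\rho^{a+b}\cos\bigl((a-b)\varphi\bigr)\,v_a^\top v_b .$$
These matrices lie in a fixed real vector space of dimension at most $k-\nu+1$. By Carathéodory's theorem for cones, all modes at points with $\nu_z=0$ can be replaced by multiples of at most $k-\nu+1$ of them. They contribute at most $2(k-\nu+1)$ real rows.

*Step 3: Modes at a point with $\nu_z\ge1$.* Let $X$ be the matrix whose rows are the modes at $z$, and let $\Delta$ be the diagonal matrix of their values $\lambda_i$. By (2.5),
$$XL(z)=0,\qquad(1-z)Xe_0=\Delta XCe_0,\qquad\operatorname{rank}X\le1+\nu_z.$$
Let the columns of $V$ be an orthonormal basis of the column space of $X$ for which $\Delta'=V^*\Delta V$ is diagonal. If $z$ is real, choose $V$ real. The diagonal entries of $\Delta'$ lie in $[1,\chi]$.

Since $X=VV^*X$, the matrix $X'=V^*X$ satisfies
$$X'^*X'=X^*X,\qquad X'L(z)=0,\qquad(1-z)X'e_0=\Delta'X'Ce_0.$$
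Its rows are therefore at most $1+\nu_z$ modes that can replace the rows of $X$. For real $z$ they contribute at most $1+\nu_z\le2\nu_z$ real rows. For nonreal $z$ they contribute at most $2(1+\nu_z)\le2(\nu_z+\nu_{\bar z})$.

In total there are at most $2(k-\nu+1)+2\nu=2k+2$ real rows. ∎

## 3 Optimal convergence rates of limited-memory optimizers

In this section we prove Theorem 1.3. The upper bounds come from momentum and from a regularized Anderson method. The lower bounds combine Section 2 with estimates for polynomials.

### 3.1 Window optimizers and Anderson acceleration

A *window optimizer* of length $\ell\in\mathbb N$ is a stationary optimizer with $2\ell$ buffers. Its state is $W=(g,a_1,\dots,a_\ell,s_1,\dots,s_\ell)$, and after the step $u$ its buffers become $(g,a_1,\dots,a_{\ell-1},-u,s_1,\dots,s_{\ell-1})$. With $a_0=g$ we put
$$y_j=a_{j-1}-a_j,\qquad Y=(y_1,\dots,y_\ell),\qquad S=(s_1,\dots,s_\ell).$$
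We call the state *consistent* if $Y=HS$. Consistency is preserved along a run, and it always holds from time $\ell$ on.

A spiral of a window optimizer is consistent at all times, because $U$ commutes with $H$. It also has $g_0\neq0$. Otherwise all gradients and steps would vanish, and we would have $W_\ell=0$.

**Definition 3.1 (Anderson optimizer; cf. [2, 24]).** For $\varepsilon>0$, the *$\varepsilon$-Anderson optimizer* is the window optimizer with step
$$u=Sc+\chi^{-1}(g-Yc),\qquad c=\bigl(Y^\top Y+\varepsilon\|W\|^2I\bigr)^{-1}Y^\top g.$$
It satisfies Definition 1.1 with $\Sigma$ a single point. For $\varepsilon=0$ and $Y$ of rank $\ell$, the same formula is classical Anderson acceleration of GD with learning rate $1/\chi$.

### 3.2 Upper bounds on convergence rates

**Lemma 3.2 (Polyak [21]).** *The linear optimizer with one buffer $b$, update $b'=\varrho_\chi^2b+(1-\varrho_\chi^2)g$, and step $u=\chi^{-1/2}b'$ has rate $\varrho_\chi$ for every $H\in\mathcal H_\chi^D$.*

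*Proof of Lemma 3.2.* The matrix $M(C,\lambda)$ has determinant $\varrho_\chi^2$ and trace $1+\varrho_\chi^2-\lambda\chi^{-1/2}(1-\varrho_\chi^2)$. The trace decreases from $2\varrho_\chi$ at $\lambda=1$ to $-2\varrho_\chi$ at $\lambda=\chi$. So both eigenvalues have modulus $\varrho_\chi$. ∎

Unused buffers can be set to zero. Hence every upper bound remains valid for larger $k$.

**Lemma 3.3.** *Let $\varepsilon_i\to0$. For each $i$ take a run of the $\varepsilon_i$-Anderson optimizer of length $\ell$, with a Hessian in $\mathcal H_\chi^D$ and a consistent initial state of norm one. Along a subsequence, the Hessians and all states $W_n$ converge. The limits satisfy for every $n$*
$$\|g_{n+1}\|\le(1-\chi^{-1})\operatorname{dist}(g_n,\operatorname{range}Y_n).\tag{3.1}$$
*In particular, $g_{n+1}=0$ or $g_{n+1}-g_n\notin\operatorname{range}Y_n$.*

*Proof of Lemma 3.3.* At a consistent state the next gradient is $g'=(I-H/\chi)(g-Yc)$. The vector $c$ minimizes $\|g-Yc\|^2+\varepsilon\|W\|^2\|c\|^2$. Therefore, for every $\tilde c\in\mathbb R^\ell$,
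$$\|g'\|^2\le(1-\chi^{-1})^2\bigl(\|g-Y\tilde c\|^2+\varepsilon\|W\|^2\|\tilde c\|^2\bigr).$$
The choice $\tilde c=0$ gives $\|g'\|\le\|g\|$ and $\|u\|\le\|Hu\|\le2\|g\|$. So the runs are uniformly bounded, and a diagonal argument gives the subsequence. Passing to the limit for fixed $\tilde c$ and then minimizing over $\tilde c$ proves (3.1).

If $g_{n+1}-g_n\in\operatorname{range}Y_n$, then the distance in (3.1) is at most $\|g_{n+1}\|$. This forces $g_{n+1}=0$. ∎

**Proposition 3.4.** *Let $\ell\ge D$ and $\rho>0$. For some $\varepsilon>0$, the $\varepsilon$-Anderson optimizer of length $\ell$ has rate at most $\rho$ for all $H\in\mathcal H_\chi^D$.*

*Proof of Proposition 3.4.* Let $N=2\ell+1$. Every run becomes consistent, so it suffices to find $\varepsilon$ such that $\|W_N\|\le\rho^N\|W_0\|$ for all $H$ and all consistent $W_0$.

If there is no such $\varepsilon$, then Lemma 3.3 yields a limit with $\|W_N\|\ge\rho^N$. If $g_{\ell+1}\ne0$ in this limit, then no earlier gradient vanishes by (3.1). The $\ell+1$ differences $g_{n+1}-g_n$, $0\le n\le\ell$, are then linearly independent, which is impossible in $\mathbb R^D$.

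Hence all gradients and steps vanish from time $\ell+1$ on. This gives $W_N=0$, a contradiction. ∎

### 3.3 Lower bounds on convergence rates

**Lemma 3.5.** *For all $n\in\mathbb N$ and $C_0,\dots,C_{n-1}\in\mathbb R^{m\times m}$,*
$$\max_{\lambda\in\Lambda_n}\operatorname{spr}\bigl(M(C_0,\lambda)\cdots M(C_{n-1},\lambda)\bigr)\ge\frac{\varrho_\chi^n}{2m}.$$

*Proof of Lemma 3.5.* Let $N(\lambda)$ be the product and let $q(\lambda)=1-\det(I-N(\lambda))$. If each factor is given its own variable $\lambda_j$, then the product depends on $\lambda_j$ through a matrix of rank at most one. The determinant is thus affine in each $\lambda_j$, and $q$ has degree at most $n$. Since $N(0)e_0=e_0$, we have $q(0)=1$.

Let $T$ be the Chebyshev polynomial of degree $n$ transferred to $[1,\chi]$. It takes the values $\pm1$ alternately on $\Lambda_n$, and $|T(0)|=\frac12(\varrho_\chi^n+\varrho_\chi^{-n})\le\varrho_\chi^{-n}$. The values at $0$ of the Lagrange basis polynomials for $\Lambda_n$ also alternate in sign, so their absolute values add up to $|T(0)|$. Interpolating $q$ gives
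$$1=|q(0)|\le\varrho_\chi^{-n}\max_{\lambda\in\Lambda_n}|q(\lambda)|.$$

Choose $\lambda\in\Lambda_n$ with $|q(\lambda)|\ge\varrho_\chi^n$ and put $t=\operatorname{spr}N(\lambda)$. Expanding the determinant in the eigenvalues of $N(\lambda)$ gives $|q(\lambda)|\le(1+t)^m-1\le e^{mt}-1$. Hence $mt\ge\log(1+\varrho_\chi^n)\ge\varrho_\chi^n/2$. ∎

**Corollary 3.6.** *Let $H$ have spectrum $\Lambda_n$ with all multiplicities at least $k+1$. Every optimizer with $k$ buffers whose period $p$ divides $n$ has a spiral for $H$ with factor at least $(2k+2)^{-1/n}\varrho_\chi$.*

*Proof of Corollary 3.6.* Apply Lemma 3.5 to $n/p$ repetitions of arbitrary matrices $C_0,\dots,C_{p-1}$. This shows that $\underline\varrho\ge(2m)^{-1/n}\varrho_\chi$ in Theorem 2.2. ∎

**Theorem 3.7.** *Let $D\ge2k+2$. Every stationary optimizer with $k$ buffers on $\mathbb R^D$ has a spiral with factor at least $\varrho_\chi$ for some $H\in\mathcal H^D_\chi$.*

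*Proof of Theorem 3.7.* For $n\in\mathbb N$ extend the optimizer to dimension $\max\{D,m(n+1)\}$ by Lemma 2.1(ii). Apply Corollary 3.6 there, and return to $\mathbb R^D$ by Proposition 2.3. We obtain $H\in\mathcal H_\chi^D$, an orthogonal $U$, a state $(W,\sigma)$, and $\rho\ge(2k+2)^{-1/n}\varrho_\chi$ such that
$$\|W\|=1,\qquad UH=HU,\qquad F^H(W,\sigma)=\rho UW,\qquad\Psi(W,\sigma)=\sigma.$$
By (2.1), $\rho\le\mathfrak C$. So these objects lie in a compact set that does not depend on $n$. Any accumulation point as $n\to\infty$ satisfies the same equations with $\rho\ge\varrho_\chi$. ∎

### 3.4 Sharp convergence rates for a fixed Hessian

**Theorem 3.8.** *Items (iii) and (iv) of Theorem 1.3 hold.*

*Proof of Theorem 3.8.* For $p=1$ and $\mathcal C=\mathbb R^{m\times m}$, the number $\underline\varrho$ in Theorem 2.2 is the infimum of the rates of the linear optimizers. By that theorem, no stationary optimizer has a smaller rate. This proves item (iii).

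Now let the spectrum be $\{1,\chi\}$. We compute $\underline\varrho$ following [3]. Write $C=\begin{pmatrix}d&\beta\\ c&A\end{pmatrix}$ with $d\in\mathbb R$ and $A\in\mathbb R^{k\times k}$. Then
$$P_\lambda(z):=\det\bigl(zI-M(C,\lambda)\bigr)=(z-1)q_0(z)+\lambda q_1(z),$$
where $q_0(z)=\det(zI-A)$ and $q_1(z)=d\,q_0(z)+\beta\operatorname{adj}(zI-A)\,c$.

Every real monic $q_0$ of degree $k$ and every real $q_1$ of degree at most $k$ occur in this way. To see this, take $A$ in companion form and choose $\beta$ so that $\beta\operatorname{adj}(zI-A)=(1,z,\dots,z^{k-1})$. Consequently, $(P_1,P_\chi)$ ranges over exactly the pairs of real monic polynomials of degree $m$ with $P_\chi(1)=\chi P_1(1)$.

If all roots of such a pair have modulus at most $t<1$, then $\chi(1-t)^m\le(1+t)^m$. This means that
$$t\ge t_*=\frac{\chi^{1/m}-1}{\chi^{1/m}+1}.$$
The pair $P_1=(z-t_*)^m$, $P_\chi=(z+t_*)^m$ attains the bound.

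Finally, suppose that every step is a multiple of the gradient. Then Theorem 2.2 applies with $\mathcal C=\{C\colon Ce_0\in\mathbb Re_0\}$. If $Ce_0=\gamma e_0$, then $1-\gamma\lambda$ is an eigenvalue of $M(C,\lambda)$. The last claim follows from $\max\{|1-\gamma|,|1-\gamma\chi|\}\ge(\chi-1)/(\chi+1)$. ∎

## 4 Lower bounds for MUON type, L-BFGS, and Anderson optimizers

The methods in this section do not satisfy Definition 1.1 literally. They have less symmetry, lack scale invariance, or are undefined at degenerate states. We show that Theorem 3.7 still applies.

### 4.1 MUON type optimizers

Let $\mathbf X=\prod_{i=1}^N\mathbb R^{d_i\times\mathfrak d_i}$. A *block optimizer* on $\mathbf X$ is defined as in Definition 1.1, except that (1.1) is required only for the maps $(X_i)_i\mapsto(P_iX_iQ_i)_i$ with orthogonal $P_i$ and $Q_i$.

As an example, let $\mathbf m_i$ be the momentum of the $i$-th block and let $\operatorname{NS}$ be any composition of Newton–Schulz polynomials. Take the step $\gamma_i\|\mathbf m_i\|\operatorname{NS}(\mathbf m_i/\|\mathbf m_i\|)$, extended by zero at $\mathbf m_i=0$. Here the orthogonalization stays active at all scales. The learning rates $\gamma_i$, the momentum parameters, and the polynomial coefficients may all be adapted through the register.

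**Corollary 4.1.** *Let $\max_i\max\{d_i,\mathfrak d_i\}\ge2k+2$. Every stationary block optimizer with $k$ buffers on $\mathbf X$ has a spiral with factor at least $\varrho_\chi$ for some Hessian with spectrum in $[1,\chi]$.*

*Proof of Corollary 4.1.* After relabeling and transposing, assume that $\mathfrak d_1\ge2k+2$. Let $\mathbf V\subseteq\mathbf X$ consist of the points that vanish outside the first row of the first block. It is the fixed space of the admissible symmetry that changes the sign of all other rows. So states with columns in $\mathbf V$ produce steps and buffers in $\mathbf V$.

The matrices $Q_1$ induce all orthogonal maps of $\mathbf V$. Hence the restriction to $\mathbf V$ satisfies Definition 1.1. Apply Theorem 3.7 and extend $H$ and $U$ by the identity on $\mathbf V^\perp$. ∎

For local bounds that are proportional to the initial state, scale invariance is needed only in the limit. This accommodates regularization constants such as the one in [5].

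**Corollary 4.2.** *Let $\Phi^0$ be as in Corollary 4.1, without a register, and let $H$ be the Hessian obtained there. Let $\Phi$ be any update map such that $t^{-1}\Phi(tW)\to\Phi^0(W)$ as $t\downarrow0$, uniformly on bounded sets. Suppose that for some $\mathfrak c,\delta,\rho>0$, all runs of $\Phi$ for $H$ with $\|W_0\|<\delta$ satisfy $\|W_n\|\le\mathfrak c\rho^n\|W_0\|$ for all $n$. Then $\rho\ge\varrho_\chi$.*

*Proof of Corollary 4.2.* Let $(W^0_n)$ be the spiral of $\Phi^0$, and let $(W_n^t)$ be the run of $\Phi$ that starts at $tW^0_0$. Induction on $n$ gives $t^{-1}W_n^t\to W_n^0$ as $t\downarrow0$. Hence $\varrho_\chi^n\le\mathfrak c\rho^n$ for all $n$. ∎

### 4.2 L-BFGS and Anderson acceleration

We use the notation of Subsection 3.1. If all $\langle s_j,y_j\rangle$ are positive, then L-BFGS [17] searches along $-Kg$. The matrix $K$ is obtained from $\langle s_1,y_1\rangle\|y_1\|^{-2}I$ by the updates
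$$K\leftarrow\Bigl(I-\frac{s_jy_j^\top}{\langle s_j,y_j\rangle}\Bigr)K\Bigl(I-\frac{y_js_j^\top}{\langle s_j,y_j\rangle}\Bigr)+\frac{s_js_j^\top}{\langle s_j,y_j\rangle},\qquad j=\ell,\dots,1.$$
It is positive definite, and it does not change if a pair $(s_j,y_j)$ is rescaled.

**Corollary 4.3.** *Let $\ell\in\mathbb N$, $D\ge4\ell+2$, and $\chi>1$. Consider one of the following methods with window length $\ell$:*

*(a) L-BFGS with unit steps;*

*(b) L-BFGS with exact line search;*

*(c) classical Anderson acceleration of GD with learning rate $1/\chi$.*

*Then there are $H\in\mathcal H^D_\chi$, $\rho\ge\varrho_\chi$, and starting points $\Theta_0,\dots,\Theta_\ell$ such that the method is well defined at all later steps and*
$$\|\Theta_n-\vartheta\|=\rho^n\|\Theta_0-\vartheta\|>0\qquad\text{for all }n.$$

*Proof of Corollary 4.3.* We start with (a) and (b). Normalize the pairs so that $\|s_j\|=1$. By compactness there is $\eta\in(0,1]$ such that $\eta I\preceq K\preceq\eta^{-1}I$ whenever $Y=HS$ with $H\in\mathcal H_\chi^D$ and all $s_j\ne0$. For $\varepsilon>0$ put
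$$\kappa(W)=\min_j\frac{\langle s_j,y_j\rangle}{\|W\|^2},\qquad\phi=\min\bigl\{1,\max\{0,2\kappa/\varepsilon-1\}\bigr\},\qquad\tilde K=\phi K+(1-\phi)I,$$
with $\tilde K=I$ where $\phi=0$.

Let $\Sigma=\{1\}$ in case (a) and $\Sigma=[\eta/(2\chi),2/\eta]$ in case (b). Consider the window optimizer with step $u=\sigma\tilde Kg$ whose next register is the point of $\Sigma$ closest to $\sigma-\langle g,s_1\rangle/\|W\|^2$. It satisfies Definition 1.1, so Theorem 3.7 gives a spiral with factor $\rho\ge\varrho_\chi$.

The spiral is consistent and has $g_0\ne0$. Along it we have $\eta I\preceq\tilde K\preceq\eta^{-1}I$, and therefore
$$\frac{\eta^2}{2\chi}\le\frac{\|u_n\|}{\|g_n\|}\le\frac2{\eta^2},\qquad\varrho_\chi\le\rho\le1+\frac{2\chi}{\eta^2}.$$
So for $n\geq\ell$ the norms of all columns of $W_n$ are comparable, with constants that do not depend on $\varepsilon$. Since $\langle s_j,y_j\rangle\ge\|s_j\|^2$, we get $\kappa(W_n)\ge\kappa_0$ for some $\kappa_0>0$ independent of $\varepsilon$. With the choice $\varepsilon=\kappa_0$ we have $\tilde K=K$ along the spiral. This proves (a).

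In case (b), the sign of the register increment at time $n+1$ is that of
$$\langle g_{n+1},u_n\rangle=\sigma\langle g_n,Kg_n\rangle-\sigma^2\langle Kg_n,HKg_n\rangle.$$
The ratio $\langle Kg_n,HKg_n\rangle/\langle g_n,Kg_n\rangle$ lies in $[\eta,\chi/\eta]$. So the increment is positive at the left endpoint of $\Sigma$ and negative at the right endpoint. The register is constant along a spiral, hence the increment is zero. The identity $\langle g_{n+1},u_n\rangle=0$ says that the line search is exact. This proves (b).

For (c), take normalized spirals of the $\varepsilon$-Anderson optimizers from Theorem 3.7 and let $\varepsilon\to0$. Their factors lie in $[\varrho_\chi,1]$. Along a subsequence they converge to a consistent sequence $W_n=\rho^nU^nW_0$ with $\|W_0\|=1$ and $UH=HU$. As in Subsection 3.1, no gradient of this sequence vanishes.

By Lemma 3.3, every gradient difference lies outside the span of the preceding $\ell$ differences. Hence $Y_n$ has rank $\ell$ for $n\ge\ell$. At such states the step in Definition 3.1 is continuous at $\varepsilon=0$. The limit is therefore a run of classical Anderson acceleration. ∎

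### Use of large language models

This article, including its proofs, was written by the language model Claude.

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11 (1959).

[2] D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM* 12 (1965).

[3] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *J. Mach. Learn. Res.* 17 (2016).

[4] Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML* (2016).

[5] T. Beretti, S. Dereich, T. Do, and A. Jentzen. Optimal higher order convergence rates for the MUON optimizer. arXiv:2611.15825.

[6] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

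[7] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.

[8] H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM J. Res. Dev.* 16 (1972).

[9] S. Dereich, A. Jentzen, and A. Riekert. Sharp higher order convergence rates for the Adam optimizer. Preprint (2025).

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[11] G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.* 11 (1968).

[12] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[13] M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.

[14] M. G. Kreĭn and M. A. Rutman. Linear operators leaving invariant a cone in a Banach space. *Uspekhi Mat. Nauk* 3 (1948).

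[15] I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.

[16] G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073.

[17] D. C. Liu and J. Nocedal. On the limited memory BFGS method for large scale optimization. *Math. Program.* 45 (1989).

[18] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[19] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[20] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[21] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4 (1964).

[22] M. J. D. Powell. Some convergence properties of the conjugate gradient method. *Math. Program.* 11 (1976).

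[23] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.* 28 (1996).

[24] D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. *NIPS* (2016).

[25] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica* 155 (2023).

[26] Instance-wise acceleration of the heavy-ball method via negative gradient norm regularization. arXiv:2612.23803.
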